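# A Converse Theorem for the Feasible Direction Algorithm on Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

The feasible direction interior point algorithm (FDIPA) for nonlinear second-order cone programs uses a Jordan algebra, a nondegenerate constraint, and a linear system built from the arrow matrix. We show that, in a natural class of methods, all three are forced. Let $\Omega\subset\mathbb R^n$ be a closed set containing a small open cone with vertex $p$. Consider any search direction $-M(x)\nabla f(x)$, where $M$ is symmetric and $C^\infty$ up to the boundary, and the direction is tangent to $\Omega$ and non-ascending for every objective. Suppose that, for one objective, the resulting flow converges linearly to $p$ from a set of positive measure. We prove that, near $p$, the set $\Omega$ is defined by a nondegenerate symmetric cone constraint. Moreover, at interior points near $p$ the direction is exactly the solution of the first FDIPA system, for a suitable such constraint and a bounded, uniformly positive definite matrix field. The converse also holds. Thus no flow of this class converges linearly to the vertex of a nonsymmetric proper cone or to a degenerate vertex of a polyhedron.

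**Keywords:** Feasible direction, interior point algorithm, symmetric cone, nondegeneracy, normal form.

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad x\in\Omega, \tag{P}$$

where $f$ is smooth and $\Omega$ is closed. We study methods that stay feasible, decrease $f$, and obtain their search direction from a linear system.

The prototype is the algorithm FDIPA of Herskovits [14]. Canelas, Carrasco and López [6] extended it to $\Omega=\{x: g(x)\in\mathcal K\}$, with $\mathcal K$ a product of second-order cones, and Aroztegui et al. [2] extended it to semidefinite constraints. When the multiplier estimate is the unit element of the Jordan algebra of $\mathcal K$, the basic direction $d_a$ of [6] solves

$$\begin{pmatrix} B & -Dg(x)^*\\ Dg(x) & \operatorname{Arw}(g(x))\end{pmatrix}\begin{pmatrix} d_a\\ y_a\end{pmatrix}=\begin{pmatrix}-\nabla f(x)\\ 0\end{pmatrix}. \tag{1.1}$$

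Here $B$ is positive definite and $\operatorname{Arw}(v)$ is multiplication by $v$. At interior points this gives $d_a=-M(x)\nabla f(x)$, with

$$M(x)^{-1}=B+Dg(x)^*\operatorname{Arw}(g(x))^{-1}Dg(x). \tag{1.2}$$

The algorithm then adds a deflection of order $\|d_a\|^2$ and performs a line search. If the constraint is nondegenerate, the matrix in (1.1) is also invertible on the boundary [6, Lemma 3.4]. Hence $M$ extends smoothly across the boundary when $g$ and $B$ are smooth.

It is natural to ask how much of this construction is needed. Can the symmetric cone be replaced by an exponential or power cone? Can nondegeneracy be dropped? Is there an essentially different operator $M$ with the same qualities? Affine scaling and mirror descent flows [1], for instance, also have the form $-M\nabla f$.

Several earlier results single out symmetric cones. They are the only cones with self-scaled barriers [13], and homogeneous cones with a transitivity property on pure states are symmetric [3]. Bilinear forms of complementarity on other cones are studied in [10, 17]. The closest work concerns operators $M$ that are affine in $x$. These arise as covariances of affine diffusions, and were described on polyhedral and quadratic sets in [19] and on symmetric cones in [8]. All these results start from a given convex set. We know of no earlier result that derives the conic description of a feasible set, or the form of an algorithm, from a convergence property.

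We prove such a result. We assume that $\Omega$ contains a small open cone with vertex $p$, which holds under Robinson's constraint qualification. We assume that $M$ is smooth and symmetric, and that its directions are tangent to $\Omega$ and non-ascending. No convexity or algebraic structure is assumed. Theorem 3.7 states that the flow of $-M\nabla f$ converges linearly to $p$ for some $f$ if and only if both of the following hold near $p$:

- $\Omega=\{x: g(x)\in\mathcal K\}$, with $\mathcal K$ symmetric, $g(p)=0$ and $Dg(p)$ onto;
- (1.2) holds for some such $g$, with matrices $B(x)$ that obey the uniform bounds required in [6, Assumption 3.5].

So, locally, FDIPA is the only linearly convergent method of this class. The theorem concerns the continuous flow, and we deduce from it a lower bound for iterations with bounded steps. It does not restrict methods that use nonsmooth operators, unbounded steps or auxiliary variables.

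Section 2 collects the algebraic tools and defines the class of methods. Section 3 proves the theorem and extends its necessity part to directions that are nonlinear in the gradient. Section 4 gives consequences, and examples showing that the hypotheses are needed. Section 5 concludes.

## 2 Preliminaries

Smooth means $C^\infty$. The adjoint of $A$ is $A^*$, and $A\oplus A'$ is a block diagonal operator. The contingent cone $T_\Omega(x)$ consists of the limits of $(x_j-x)/t_j$, with $x_j\in\Omega$ and $t_j\downarrow0$. A cone is *proper* if it is closed, convex and pointed and has nonempty interior. The letter $C$ denotes positive constants.

### 2.1 Algebra preliminaries

Let $V$ be a Euclidean Jordan algebra with product $\circ$, unit $e$, rank $r$ and the trace inner product. We allow $V=\{0\}$. Its cone of squares is denoted by $\mathcal K$; these are exactly the symmetric cones. We write

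$$\operatorname{Arw}(v)u=v\circ u,\qquad P(v)=2\operatorname{Arw}(v)^2-\operatorname{Arw}(v^2).$$

On a second-order cone the trace inner product is twice the one in [6], which in (1.2) only rescales $g$. The following facts are in [9]; for (d) see also [15].

**Proposition 2.1.**

*(a) Every $s\in V$ can be written as $s=\sum_i\lambda_ic_i$ for a Jordan frame $c_1,\dots,c_r$, and $\det s=\prod_i\lambda_i$. We have $s\in\mathcal K$ if and only if all $\lambda_i\ge0$, if and only if $\operatorname{Arw}(s)\succeq0$.*

*(b) The frame gives an orthogonal decomposition $V=\bigoplus_{i\le j}V_{ij}$, and $\operatorname{Arw}(s)$ acts on $V_{ij}$ as the scalar $(\lambda_i+\lambda_j)/2$. For an index set $I$, the space $V_I=\bigoplus_{i,j\in I}V_{ij}$ is a subalgebra with cone of squares $\mathcal K\cap V_I$, and $V_I\circ V_{I^c}=0$.*

*(c) Let $w\in\operatorname{int}\mathcal K$. Then $P(w)\mathcal K=\mathcal K$, $P(w^{-1/2})w=e$ and $\det(P(w)s)=(\det w)^2\det s$. Also $\nabla\log\det w=w^{-1}$, and the derivative of $w\mapsto w^{-1}$ is $-P(w)^{-1}$.*

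*(d) A finite-dimensional real Jordan algebra in which no sum of squares of nonzero elements vanishes has a unit and is Euclidean.*

The next lemma belongs in substance to the classical theory of quadratic vector fields on tube domains [16, 18], and we do not claim it as new. We include a direct proof.

**Lemma 2.2.** *Let $\mathcal C$ be a proper cone, and let $uv$ be a commutative bilinear product on its ambient space. Put $L_uv=uv$. If $\exp(tL_u)\mathcal C=\mathcal C$ for all $u$ and all real $t$, then the product satisfies the Jordan identity $L_yL_{y^2}=L_{y^2}L_y$.*

*Proof.* Let $\mathfrak g$ be the Lie algebra of the automorphism group of $\mathcal C$, and let

$$F(y)=\log\int_{\mathcal C^*}e^{-\langle v,y\rangle}\,dv .$$

On $\operatorname{int}\mathcal C$ this function has a positive definite Hessian, and $F(Ay)=F(y)-\log|\det A|$ for every automorphism $A$ [9, Section I.3]. Hence $F'(y)[Ty]=-\operatorname{Tr}T$ for $T\in\mathfrak g$.

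Let $Q$ be a symmetric bilinear map with $Q(u,\cdot)\in\mathfrak g$ for all $u$, and put $\tau(u)=\operatorname{Tr}Q(u,\cdot)$. Differentiate the identity $F'(y)[Q(u,y)]=-\tau(u)$ with respect to $y$ in a direction $w$, and then set $u=y$. This gives

$$F''(y)[Q(y,y),w]=-F'(y)[Q(y,w)]=\tau(w).$$

So the local diffeomorphism $F'$ carries the vector field $Q(y,y)$ to a constant field. Any two fields of this kind therefore commute.

Apply this to $Q(u,v)=uv$ and to $Q_b(u,v)=u(vb)+v(ub)-(uv)b$. The latter qualifies because $Q_b(u,\cdot)=[L_u,L_b]+L_{ub}$. Commutation means $Q_b(y,y^2)=y\,Q_b(y,y)$. With $y^3=yy^2$, and since $b$ is arbitrary, this reads

$$2L_yL_{y^2}+L_{y^2}L_y=L_{y^3}+2L_y^3. \tag{2.1}$$

The identity is polynomial, so it holds for all $y$. Applied to the vector $y$, it gives $y^2y^2=y^3y$. Differentiating this last equality gives

$$4L_{y^2}L_y=L_yL_{y^2}+L_{y^3}+2L_y^3 .$$

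Substitution of (2.1) yields $3L_{y^2}L_y=3L_yL_{y^2}$. ∎

In $\mathbb R^q\times V$ we use neighborhoods of the form $\{\|z\|<\delta,\ \|s\|<\delta\}$. They are convex, and they are stable under moving eigenvalues of $s$ toward zero.

**Lemma 2.3.** *Let $h$ be smooth near the origin of $\mathbb R^q\times V$ and vanish on $\mathbb R^q\times\partial\mathcal K$. Then, near the origin, $h(z,s)/\det s$ agrees on $\mathbb R^q\times\operatorname{int}\mathcal K$ with a function that is smooth on a full neighborhood of the origin.*

*Proof.* Near a point of $\partial\mathcal K$ with exactly one zero eigenvalue, $\nabla\det\ne0$ and $\partial\mathcal K=\{\det=0\}$. So $h/\det$ is smooth near such points.

Each derivative of order $j$ of $h/\det$ has the form $H/\det^{j+1}$, with $H$ smooth near the origin. Fix $z$ and a Jordan frame, and put $\eta(\lambda)=H(z,\sum_i\lambda_ic_i)$. By the first paragraph, $\eta,\partial_i\eta,\dots,\partial_i^j\eta$ vanish on the relative interior of the facet $\lambda_i=0$ of the orthant. By continuity they vanish on the closed facet. Taylor's formula with integral remainder, applied to each variable in turn, gives

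$$|\eta(\lambda)|\le C\prod_i\lambda_i^{j+1}\qquad(\lambda\ge0).$$

The constant depends only on $j$ and on bounds for the derivatives of $H$, and not on $z$ or the frame.

Thus every derivative of $h/\det$ is bounded on the intersection of $\mathbb R^q\times\operatorname{int}\mathcal K$ with a fixed small neighborhood. This set is bounded, open and convex, so the function has a smooth extension [20, Chapter VI]. ∎

### 2.2 Feasible direction operators

We use the Nagumo–Bony invariance theorem in the following form [7, Chapter 4].

**Proposition 2.4.** *For a smooth vector field $X$ on an open set $U$, the following are equivalent:*

*(i) $X(x)\in T_\Omega(x)$ for all $x\in\Omega\cap U$;*

*(ii) $\langle\nabla h(x),X(x)\rangle\ge0$ whenever a smooth function $h$ has a local minimum over $\Omega$ at $x\in U$;*

*(iii) integral curves of $X$ that start in $\Omega$ remain in $\Omega$ for positive times.*

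**Definition 2.1.** A *feasible direction operator* on an open set $U$ is a smooth field $M$ of symmetric matrices on $U$ such that

$$M(x)\succeq0\quad\text{and}\quad -M(x)u\in T_\Omega(x)\qquad\text{for all }x\in\Omega\cap U,\ u\in\mathbb R^n.$$

The two conditions say that, for every objective, $-M\nabla f$ is a non-ascent direction tangent to the feasible set. Since $u$ may be replaced by $-u$, we obtain two properties.

- **(F1)** The flow of $M\nabla h$, for any smooth $h$, preserves $\Omega$ and its complement in both time directions.
- **(F2)** If $h$ has a local minimum over $\Omega$ at $x$, then $M(x)\nabla h(x)=0$.

Under a diffeomorphism $\Phi$, we replace $M$ by $D\Phi\,M\,D\Phi^*$. The result is a feasible direction operator for $\Phi(\Omega)$, and $M\nabla f$ transforms as a vector field.

**Definition 2.2.** The set $\Omega$ is *symmetric at* $p$ if there are a Euclidean Jordan algebra $V$ and a smooth map $g$ into $V$ such that $g(p)=0$, $Dg(p)$ is onto, and $\Omega=\{x:g(x)\in\mathcal K\}$ near $p$.

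This is the reduced form of a nondegenerate constraint [4]. For example, under [6, Assumption 3.4] and with smooth data, one drops the blocks $g^j$ that are interior at $p$ and keeps those that vanish at $p$. Each remaining block is replaced by its smallest spectral value.

If $\Omega$ is symmetric at $p$, we can complete $s=g(x)$ to local coordinates $(z,s)\in\mathbb R^q\times V$ centered at $p$. In them $\Omega=\mathbb R^q\times\mathcal K$, and

$$M_0(z,s)=\operatorname{Id}\oplus\operatorname{Arw}(s)$$

is a feasible direction operator. Indeed, for $s\in\mathcal K$, the vector $s\circ u$ is the initial velocity of the curve $P(\exp(tu/2))s$ in $\mathcal K$.

## 3 The converse theorem

Fix $p\in\Omega$. We work under two assumptions.

**Assumption 3.1.** *There are $v\in\mathbb R^n$ and $\epsilon>0$ such that $p+tw\in\Omega$ whenever $0\le t\le\epsilon$ and $\|w-v\|\le\epsilon$.*

**Assumption 3.2.** *$M$ is a feasible direction operator on a neighborhood of $p$.*

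Assumption 3.1 is invariant under diffeomorphisms. It holds for every convex set with nonempty interior. It also holds for $\Omega=\{x:G(x)\in\mathcal C\}$, with $G$ smooth and $\mathcal C$ convex, if $G(p)+DG(p)v\in\operatorname{int}\mathcal C$ for some $v$. This is Robinson's constraint qualification.

### 3.1 Linear convergence

The method defined by $M$ follows the flow

$$\dot x=-M(x)\nabla f(x). \tag{3.1}$$

**Definition 3.1.** The flow (3.1) *converges linearly to* $p$ if the initial points in $\Omega$ for which $\limsup_{t\to\infty}t^{-1}\log\|x(t)-p\|<0$ form a set of positive Lebesgue measure.

We compare this notion with the usual sufficient decrease condition: for some $\gamma>0$,

$$\langle\nabla f(x),M(x)\nabla f(x)\rangle\ge\gamma\,\big(f(x)-f(p)\big)\qquad\text{for all }x\in\Omega\text{ near }p. \tag{3.2}$$

**Lemma 3.1.** *(a) If $p$ is a strict local minimizer of (P) and (3.2) holds, then (3.1) converges linearly to $p$.*

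*(b) If (3.1) converges linearly to $p$, then $p$ is a nonsingular zero of $M\nabla f$; that is, $M(p)\nabla f(p)=0$ and $D(M\nabla f)(p)$ is invertible.*

*Proof.* (a) Take a closed ball around $p$ on which (3.2) holds and $p$ is the only minimizer of (P). Start from a feasible point so close to $p$ that its value is below that of every feasible point on the bounding sphere. The trajectory remains feasible and in the ball.

The gap $\phi(t)=f(x(t))-f(p)$ satisfies $\dot\phi\le-\gamma\phi$, so $x(t)\to p$. Since $M\succeq0$, we have $\|\dot x\|^2\le-C\dot\phi$. Therefore

$$\int_t^{t+1}\|\dot x\|\le (C\phi(t))^{1/2}.$$

Summing over unit intervals shows that the convergence is exponential. By Assumption 3.1, these initial points form a set of positive measure.

(b) The limit $p$ is a zero of the field. By the stable manifold theorem [12, Chapter IX, Section 6], every trajectory that converges exponentially to $p$ eventually lies in one $C^1$ manifold. Its dimension is the number of eigenvalues of $D(M\nabla f)(p)$ with positive real part. If this number were less than $n$, the initial points would lie in a countable union of null sets. ∎

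### 3.2 Recovering the cone

In this subsection and the next, $p$ is a nonsingular zero of $M\nabla f$ for some smooth $f$. This property is invariant under changes of coordinates. We make several such changes and keep the same letters. The first follows the pattern of the splitting theorems of Poisson geometry [5, 22].

**Lemma 3.2.** *There are local coordinates $x=(z,s)\in\mathbb R^q\times\mathbb R^m$ centered at $p$ in which $\Omega=\mathbb R^q\times S$, and the blocks of $M$ satisfy*

$$M(0)=\operatorname{Id}\oplus\,0,\qquad M_{ss}(z,s)=\Lambda(s)+O(\|x\|^2), \tag{3.3}$$

*with $\Lambda$ linear. Moreover, for $u_0=\nabla_sf(0)$, the map $s\mapsto\Lambda(s)u_0$ is bijective.*

*Proof.* After an affine change, $p=0$ and $M(0)=\operatorname{Id}\oplus\,0$. For $i\le q$, let $\phi^i_t$ be the flow of the $i$-th column of $M$, and put

$$\Theta(z,s)=\phi^1_{z_1}\circ\dots\circ\phi^q_{z_q}(0,s).$$

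Then $D\Theta(0)=\operatorname{Id}$. By (F1), $\Theta(z,s)\in\Omega$ if and only if $(0,s)\in\Omega$. Using $\Theta^{-1}$ as a chart gives the product form of $\Omega$ and leaves $M(0)$ unchanged.

The points $(z,0)$ are feasible, so $M_{ss}(z,0)\succeq0$. Since $M_{ss}(0)=0$, it follows that $D_zM_{ss}(0)=0$. This proves (3.3).

Now let $h$ be smooth with $M(0)\nabla h(0)=0$. Then $\nabla_zh(0)=0$, and so

$$(M\nabla h)_s=M_{sz}\nabla_zh+M_{ss}\nabla_sh=\Lambda(s)\nabla_sh(0)+O(\|x\|^2). \tag{3.4}$$

For $h=f$ the Jacobian is invertible. Hence $s\mapsto\Lambda(s)u_0$ is onto, and therefore bijective. ∎

If $m=0$, then $p$ is an interior point and $M(p)\succ0$. Lemmas 3.3–3.6 are then trivial, with $V=\{0\}$ and $B=M^{-1}$. So let $m\ge1$.

**Lemma 3.3.** *The coordinates in Lemma 3.2 can be chosen so that $s$ ranges over a Euclidean Jordan algebra $V$, with $\Lambda=\operatorname{Arw}$ and $S=\mathcal K$ near the origin.*

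*Proof.* The field $M'(s)=M_{ss}(0,s)$ is a feasible direction operator for $S$. Put

$$T=T_S(0),\qquad \mathcal C=\{v:\Lambda(v)\succeq0\}.$$

Since $M'\succeq0$ on $S$ and $M'(0)=0$, we have $T\subset\mathcal C$. By Assumption 3.1, $T$ has nonempty interior. Since $\Lambda$ is injective, $\mathcal C$ is a proper cone.

*Step 1: $\Lambda(v_0)\succ0$ for every $v_0\in\operatorname{int}\mathcal C$.* Suppose that $\Lambda(v_0)u=0$. The linear function $v\mapsto\langle u,\Lambda(v)u\rangle$ is nonnegative near $v_0$ and vanishes at $v_0$, so it is identically zero. Hence $\Lambda(v)u=0$ for $v\in\mathcal C$, and by linearity for all $v$. Thus $u$ is orthogonal to every vector $\Lambda(v)u_0$. By Lemma 3.2, $u=0$.

*Step 2: $T=\mathcal C$.* Put $A_uv=\Lambda(v)u$. The flow of $M'(s)u$ fixes the origin and preserves $S$. Its derivative at the origin is $\exp(tA_u)$, which therefore preserves $T$.

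Let $v\in T\cap\operatorname{int}\mathcal C$. The map $u\mapsto\exp(A_u)v$ takes values in $T$, and its derivative at $u=0$ is the invertible matrix $\Lambda(v)$. So $T$ contains a neighborhood of $v$. The set $T\cap\operatorname{int}\mathcal C$ is thus nonempty, open and closed in $\operatorname{int}\mathcal C$. Since $T$ is closed, $T=\mathcal C$.

*Step 3: the algebra.* Define a commutative product on $\mathbb R^m$ by

$$\langle u\circ u',v\rangle=\langle u,\Lambda(v)u'\rangle .$$

Multiplication by $u$ is $A_u^*$, whose exponentials preserve $\mathcal C^*$. By Lemma 2.2, the product is a Jordan product. By Step 1, $\langle u\circ u,v_0\rangle>0$ for $u\ne0$. So Proposition 2.1(d) shows that the product defines a Euclidean Jordan algebra $V$.

Make the linear change of $s$ that turns the pairing $\langle u,s\rangle$ into the trace inner product of $V$. Then

$$\langle u,\Lambda(v)u'\rangle=\langle u\circ u',v\rangle=\langle u,v\circ u'\rangle .$$

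Hence $\Lambda=\operatorname{Arw}$ and $T=\mathcal C=\mathcal K$.

*Step 4: straightening $S$.* The vector field $M'(s)e$ equals $s+O(\|s\|^2)$. By Sternberg's linearization theorem [21] (see also [5]), a smooth change of the variable $s$, with identity derivative at the origin, turns it into the field $s\mapsto s$. This change affects neither (3.3) nor $T$.

By (F1), in a small ball both $S$ and its complement are now invariant under $s\mapsto\tau s$ for $0<\tau\le1$. So $S$ coincides in that ball with a closed cone. This cone must be its contingent cone $T=\mathcal K$. ∎

### 3.3 Recovering the linear system

We now know that $\Omega$ is symmetric at $p$. The estimate $M_{ss}=\operatorname{Arw}(s)+O(\|x\|^2)$ is not enough for (1.2), because the eigenvalues of $s$ may have very different sizes. We have to match $M$ with the arrow matrix at all nearby boundary points at once.

**Lemma 3.4.** *There are coordinates in which $\Omega=\mathbb R^q\times\mathcal K$, $M(0)=\operatorname{Id}\oplus\,0$, and the following holds near the origin. The map $a(x)=M_{ss}(x)s^{-1}$ extends smoothly from $\operatorname{int}\Omega$, and*

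$$\langle\nu,a(x)-e\rangle=0\qquad\text{whenever }x=(z,s)\in\Omega,\ \nu\in\mathcal K,\ \langle\nu,s\rangle=0. \tag{3.5}$$

*Proof.* Start with the coordinates of Lemma 3.3. The function $\det s$ attains its minimum over $\Omega$ at every boundary point. By (F2), $M\nabla\det s$ vanishes on the boundary. By Lemma 2.3, the field $Y=M\nabla\log\det s$ extends smoothly. Its $s$-component is $a$. Evaluating (3.3) at $(0,te)$ and letting $t\downarrow0$ gives $a(0)=e$.

Put

$$A(x)=P\big(a(x)^{-1/2}\big),\qquad \tilde s(x)=A(x)s .$$

The map $x\mapsto(z,\tilde s)$ has identity derivative at the origin and preserves $\mathbb R^q\times\mathcal K$. Since $\det\tilde s=\det s/\det a$, the counterpart of $a$ in the new coordinates is the smooth map

$$\tilde a=D\tilde s\,[M\nabla\log\det\tilde s]=D\tilde s\,[\,Y-M\nabla\log\det a\,].$$

Let $x\in\Omega$ and $\nu\in\mathcal K$ satisfy $\langle\nu,\tilde s(x)\rangle=0$. The function $\langle\nu,\tilde s(\cdot)\rangle$ is minimized over $\Omega$ at $x$. By (F2), the term containing $\log\det a$ makes no contribution to $\langle\nu,\tilde a(x)\rangle$.

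Next keep $s$ fixed. The function $x'\mapsto\langle\nu,A(x')s\rangle$ is nonnegative on a full neighborhood of $x$ and vanishes at $x$, so its derivative there is zero. Hence $\langle\nu,D\tilde s(x)[d]\rangle=\langle\nu,A(x)d_s\rangle$ for every $d=(d_z,d_s)$. Taking $d=Y(x)$, we obtain

$$\langle\nu,\tilde a(x)\rangle=\langle\nu,A(x)a(x)\rangle=\langle\nu,e\rangle. \qquad ∎$$

**Lemma 3.5.** *In the coordinates of Lemma 3.4, let $E=M_{ss}-\operatorname{Arw}(s)$. Then*

$$G=M_{zs}\operatorname{Arw}(s)^{-1}\quad\text{and}\quad H=\operatorname{Arw}(s)^{-1}E\operatorname{Arw}(s)^{-1}$$

*are bounded on $\operatorname{int}\Omega$ near the origin.*

*Proof.* Let $x=(z,s)$ be an interior point, with $s=\sum_i\lambda_ic_i$. For a nonempty index set $I$, put $\lambda_I=\sum_{i\in I}\lambda_i$. Let $x^I=(z,s^I)$ be the point obtained by replacing $\lambda_i$ by zero for all $i\in I$.

Every $\nu\in\mathcal K\cap V_I$ is orthogonal to $s^I$, and these vectors span $V_I$. Applying (F2) to the linear function $\langle\nu,\cdot\rangle$ of $s$ gives

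$$M_{zs}(x^I)u=0,\qquad E(x^I)u=0\qquad(u\in V_I). \tag{3.6}$$

For $u\in V_{ij}$ and $I=\{i,j\}$, it follows that $\|M_{zs}(x)u\|\le C\lambda_I\|u\|$. The operator $\operatorname{Arw}(s)$ acts on $V_{ij}$ as a scalar that is at least $\lambda_I/2$. So $G$ is bounded.

*Step 1: a derivative of $E$ vanishes.* For any nonempty $I$, define a trilinear form on $V_I$ by

$$\Gamma(v;u,u')=\langle u',DE(x^I)[(0,v)]\,u\rangle .$$

It is symmetric in $u$ and $u'$. We claim that $\Gamma=0$.

Let $w$ lie in the relative interior of $\mathcal K\cap V_I$, and let $w^{-1}$ be its inverse in $V_I$. For $t>0$, the element $s^I+tw^{-1}$ is interior to $\mathcal K$. Its inverse is $s'+t^{-1}w$, where $s'=\sum_{i\notin I}\lambda_i^{-1}c_i$. By the definition of $a$, for small $t$,

$$E(z,s^I+tw^{-1})\,(s'+t^{-1}w)=a(z,s^I+tw^{-1})-e .$$

Take the inner product with $u'\in V_I$ and let $t\downarrow0$. The right side tends to zero by (3.5). By (3.6) and the symmetry of $E$, the left side tends to $\Gamma(w^{-1};w,u')$. Thus

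$$\Gamma(w^{-1};w,u')=0\qquad\text{for all such }w\text{ and all }u'\in V_I. \tag{3.7}$$

Differentiate (3.7) with respect to $w$ in a direction $b\in V_I$, and then set $u'=w$. With $P$ taken in $V_I$, we get

$$\Gamma\big(P(w)^{-1}b;w,w\big)=\Gamma(w^{-1};b,w)=0,$$

where the last equality is (3.7) again. So $\Gamma(\cdot\,;w,w)=0$ for all $w$ in an open subset of $V_I$. The claim follows by polarization.

*Step 2: the bound on $H$.* Let $u\in V_{ij}$ and $u'\in V_{i'j'}$ be unit vectors, and put $I=\{i,j\}$ and $I'=\{i',j'\}$. Regard $\langle u',E(x)u\rangle$ as a function $\phi(\alpha,\beta,\zeta)$ of the eigenvalues with indices in $I\cap I'$, $I\setminus I'$ and $I'\setminus I$, respectively. The frame, $z$ and the other eigenvalues stay fixed. Some of the three groups may be empty.

By (3.6) and continuity, $\phi(0,0,\zeta)=\phi(0,\beta,0)=0$ for nonnegative arguments. By Step 1 applied to $I\cup I'$, we have $\nabla_\alpha\phi(0,0,0)=0$. The second derivatives of $\phi$ are bounded independently of all these choices. Writing $|\cdot|$ for the sum of the entries, we obtain

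$$|\phi(0,\beta,\zeta)|\le C|\beta||\zeta|,\qquad |\phi(\alpha,\beta,\zeta)-\phi(0,\beta,\zeta)|\le C|\alpha|\,(|\alpha|+|\beta|+|\zeta|).$$

Adding these estimates gives

$$|\langle u',E(x)u\rangle|\le C(|\alpha|+|\beta|)(|\alpha|+|\zeta|)=C\lambda_I\lambda_{I'} .$$

Hence every block of $H$ in the decomposition $\bigoplus V_{ij}$ is uniformly bounded. ∎

**Lemma 3.6.** *In the same coordinates, let $g(x)=s-\kappa s^2$ with $\kappa$ sufficiently large. Then $g$ satisfies Definition 2.2. At interior points near the origin, $M$ is invertible and*

$$B=M^{-1}-Dg^*\operatorname{Arw}(g)^{-1}Dg$$

*is bounded and uniformly positive definite.*

*Proof.* By Lemma 3.5,

$$M=M_0(\operatorname{Id}+\Xi M_0),\qquad \Xi=\begin{pmatrix}M_{zz}-\operatorname{Id}&G\\ G^*&H\end{pmatrix},$$

with $\Xi$ bounded. Moreover,

$$\operatorname{Id}+\Xi M_0=\begin{pmatrix}\operatorname{Id}&0\\ G^*&\operatorname{Id}\end{pmatrix}+O(\|x\|).$$

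This matrix has a bounded inverse near the origin. So $M$ is invertible, and

$$M^{-1}=M_0^{-1}-(\operatorname{Id}+\Xi M_0)^{-1}\Xi .$$

It follows that $B_0=M^{-1}-\big(0\oplus\operatorname{Arw}(s)^{-1}\big)$ is symmetric and bounded, and that its $zz$-block is $\operatorname{Id}+O(\|x\|)$. Choose a neighborhood on which this block is at least $\frac12\operatorname{Id}$ and $\|B_0\|\le b$. Take $\kappa\ge4b^2+b+1$.

Shrink the neighborhood so that $\kappa|\lambda_i|\le1/4$ for all eigenvalues of $s$. Then $g\in\mathcal K$ if and only if $s\in\mathcal K$, and $D_sg=\operatorname{Id}-2\kappa\operatorname{Arw}(s)$ is invertible.

At an interior point, put $\sigma=\lambda_i+\lambda_j$ and $\omega=(\lambda_i^2+\lambda_j^2)/\sigma^2\in[\frac12,1]$. The operator

$$\Delta=\operatorname{Arw}(s)^{-1}-D_sg^*\operatorname{Arw}(g)^{-1}D_sg$$

acts on $V_{ij}$ as the scalar

$$\frac2\sigma-\frac{2(1-\kappa\sigma)^2}{\sigma-\kappa\omega\sigma^2}=\frac{2\kappa(2-\omega-\kappa\sigma)}{1-\kappa\omega\sigma}\in[\kappa,6\kappa].$$

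Therefore $B=B_0+(0\oplus\Delta)$ is bounded, and

$$\langle d,Bd\rangle\ge\tfrac12\|d_z\|^2-2b\|d_z\|\|d_s\|+(\kappa-b)\|d_s\|^2\ge\tfrac14\|d_z\|^2+\|d_s\|^2. \qquad ∎$$

We can now state the main result.

**Theorem 3.7.** (Converse theorem for FDIPA) *Under Assumptions 3.1 and 3.2, the following are equivalent.*

*(a) For some smooth $f$, the flow (3.1) converges linearly to $p$.*

*(b) For some smooth $f$, the point $p$ is a nonsingular zero of $M\nabla f$.*

*(c) For some smooth $f$, the point $p$ is a strict local minimizer of (P) and (3.2) holds.*

*(d) The set $\Omega$ is symmetric at $p$, and there are a map $g$ as in Definition 2.2 and constants $\sigma_1,\sigma_2>0$ with the following property. At every interior point $x$ near $p$,*

$$M(x)^{-1}=B(x)+Dg(x)^*\operatorname{Arw}(g(x))^{-1}Dg(x),\qquad \sigma_1\operatorname{Id}\preceq B(x)\preceq\sigma_2\operatorname{Id}.$$

*That is, for every objective, $-M(x)\nabla f(x)$ is the direction $d_a$ of (1.1) with $B=B(x)$.*

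*If these conditions hold, let $(z,s)$ be coordinates centered at $p$ with $s=g(x)$. Then (3.1) converges linearly to $p$ for every smooth $f$ that satisfies the second-order sufficient condition with strict complementarity:*

$$\nabla_zf(0)=0,\qquad\nabla^2_{zz}f(0)\succ0,\qquad\nabla_sf(0)\in\operatorname{int}\mathcal K. \tag{3.8}$$

*Proof.* Lemma 3.1 gives (c) ⇒ (a) ⇒ (b). Lemmas 3.2–3.6 give (b) ⇒ (d). Here we use that (d) is invariant under changes of coordinates, with $B$ transforming by congruence.

Assume (d), and use coordinates with $s=g(x)$. Near the origin $\operatorname{Arw}(s)^{-1}\succeq\operatorname{Id}$ at interior points, so $M^{-1}$ lies between two positive multiples of $M_0^{-1}$. Inverting, and passing to the boundary by continuity, we obtain

$$C^{-1}M_0\preceq M\preceq CM_0\qquad\text{on }\Omega\text{ near the origin}. \tag{3.9}$$

Let $f$ satisfy (3.8), for instance $f=\frac12\|z\|^2+\langle e,s\rangle$. On $\Omega$ near the origin, $f-f(0)$ lies between two positive multiples of $\|z\|^2+\|s\|$. Also

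$$\langle\nabla f,M_0\nabla f\rangle=\|\nabla_zf\|^2+\langle s,(\nabla_sf)^2\rangle\ge C^{-1}\big(\|z\|^2+\|s\|\big)-C\|s\|^2 .$$

Together with (3.9), this shows that (c) holds for every such $f$. Lemma 3.1(a) gives the last assertion. ∎

The field $B$ is smooth at interior points. We do not claim that it extends continuously to the boundary, and [6] does not require this.

### 3.4 Directions that are nonlinear in the gradient

The conclusion about $\Omega$ does not depend on linearity or symmetry of the direction rule. It is enough that the rule keep a proportional rate of decrease when the objective is scaled down.

**Corollary 3.8.** *Let Assumption 3.1 hold, and let $d(x,u)$ be smooth on $U\times\mathbb R^n$, where $U$ is a neighborhood of $p$. Suppose that*

$$d(x,u)\in T_\Omega(x),\qquad\langle u,d(x,u)\rangle\le0\qquad(x\in\Omega\cap U,\ u\in\mathbb R^n).$$

*Suppose also that $p$ is a strict local minimizer of (P), and that for some $\gamma>0$ and all small $\epsilon>0$,*

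$$-\langle\nabla f(x),d(x,\epsilon\nabla f(x))\rangle\ge\gamma\epsilon\,\big(f(x)-f(p)\big)\qquad(x\in\Omega\cap U).$$

*Then $\Omega$ is symmetric at $p$, and the symmetric part $M$ of $-D_ud(\cdot,0)$ satisfies Theorem 3.7(d).*

*Proof.* Let $x\in\Omega\cap U$, and put $A=-D_ud(x,0)$. The descent inequality and continuity give $d(x,0)=0$. Taking limits of $d(x,\epsilon u)/\epsilon$, we find that $-Au\in T_\Omega(x)$ and $\langle u,Au\rangle\ge0$ for all $u$. In particular $M(x)\succeq0$.

If $h$ has a local minimum over $\Omega$ at $x$, then $\nu=\nabla h(x)$ is orthogonal to the range of $A$. So $\langle\nu,M(x)\nu\rangle=0$, and hence $M(x)\nu=0$. By Proposition 2.4, $M$ is a feasible direction operator. Dividing the last hypothesis by $\epsilon$ and letting $\epsilon\downarrow0$ gives (3.2). ∎

**Remark 3.9.** Inequality (3.2) passes from an operator to any larger one. Suppose that a method uses matrices that may be discontinuous or depend on its history, but are bounded above by a fixed feasible direction operator. If these matrices achieve (3.2) at a strict local minimizer satisfying Assumption 3.1, then $\Omega$ is again symmetric there.

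## 4 Consequences and examples

### 4.1 Feasible sets that admit a linearly convergent method

**Corollary 4.1.** *(a) Under Assumption 3.1, an operator satisfying the conditions of Theorem 3.7 at $p$ exists if and only if $\Omega$ is symmetric at $p$.*

*(b) If $\Omega$ is symmetric at each of its points, a single feasible direction operator on $\mathbb R^n$ satisfies these conditions at every point of $\Omega$.*

*Proof.* Necessity in (a) is part of the theorem.

For sufficiency, consider $M_0$ and any feasible point $\bar x=(\bar z,\bar s)$ of its chart. Assumption 3.1 holds there with $v=(0,e)$. Let $\nu$ be the sum of the frame elements of $\bar s$ with zero eigenvalue, and put $f=\frac12\|x-\bar x\|^2+\langle\nu,s\rangle$. Then $M_0\nabla f$ vanishes at $\bar x$, with invertible Jacobian $\operatorname{Id}\oplus\operatorname{Arw}(\bar s+\nu)$. So $M_0$ satisfies the conditions at every feasible point of its chart.

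For (b), combine these local operators by a smooth partition of unity, using the zero operator on the complement of $\Omega$. By Proposition 2.4, the sum is a feasible direction operator. On $\Omega$, near each point, it dominates a positive multiple of one local operator. Hence it satisfies Theorem 3.7(c). ∎

Where $\Omega$ is not symmetric, the obstruction also applies to discrete iterations with a deflection of the size used in [6].

**Corollary 4.2.** *Let Assumptions 3.1 and 3.2 hold, let $p$ be a local minimizer of (P), and suppose that $\Omega$ is not symmetric at $p$. Given $R\ge1$ and $\varphi\ge0$, there are a unit vector $v$ and constants $\theta,c>0$ such that the following holds for all small $\epsilon>0$. The point $x^0=p+\epsilon v$ is interior. If*

$$x^{k+1}=x^k+t^k(d_a^k+w^k),\qquad d_a^k=-M(x^k)\nabla f(x^k),\qquad 0\le t^k\le1,\qquad\|w^k\|\le\varphi\|d_a^k\|^2,$$

*with $\|x^k-p\|\le R\epsilon$ for $k<N$ and $\|x^N-p\|\le\theta\epsilon$, then $N\ge c/\epsilon$.*

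*Proof.* By (F2), $M\nabla f$ vanishes at $p$. By Theorem 3.7, its Jacobian is singular. Let $u$ be a unit vector orthogonal to the range of this Jacobian.

Assumption 3.1 provides an open cone of directions that enter $\operatorname{int}\Omega$. Choose a unit vector $v$ in this cone with $\langle u,v\rangle\ne0$, and put $\theta=|\langle u,v\rangle|/2$.

Both $\langle u,d_a^k\rangle$ and $w^k$ are $O(\|x^k-p\|^2)$. So each step changes $\langle u,x^k\rangle$ by at most $C\epsilon^2$. The total change must be at least $\theta\epsilon$. ∎

In particular, no estimate $\|x^k-p\|\le R\vartheta^k\|x^0-p\|$ with $\vartheta<1$ can hold for all interior starting points near $p$.

**Example 4.1.** If $\Omega$ is symmetric at $p$, then $T_\Omega(p)$ is linearly isomorphic to $\mathbb R^q\times\mathcal K$. So Corollary 4.2 applies at the vertex of every nonsymmetric proper cone. In $\mathbb R^3$ the symmetric cones are the simplicial and elliptic ones, so this includes the exponential cone and the power cones with exponent other than $1/2$. It also applies at a vertex of a full-dimensional polyhedron in $\mathbb R^n$ that lies on more than $n$ facets.

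**Example 4.2.** The obstruction need not be visible in the tangent cone. Let

$$\Omega=\{x\in\mathbb R^3:\ x_3\ge x_1^2+2x_2^2,\ \ x_3\ge2x_1^2+x_2^2\}.$$

This convex set is defined by two second-order cone constraints that satisfy Slater's condition. Its tangent cone at the origin is a half-space. Symmetry at the origin would therefore require $V=\mathbb R$ and a smooth boundary nearby. But the boundary has edges along $x_1=\pm x_2\ne0$. Hence no feasible direction operator gives linear convergence to the origin.

### 4.2 Mirror descent

For mirror descent flows, $M$ is the inverse Hessian of a kernel $h$ [1]. On a simple polytope with facet functions $\ell_i$, the kernel $\sum_i\ell_i\log\ell_i$ has an inverse Hessian that is smooth up to the boundary, a fact familiar from toric geometry [11]. The next result shows that, for smooth and linearly convergent flows, there are no other local geometries.

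**Corollary 4.3.** *Under Assumptions 3.1 and 3.2, suppose that $M=(\nabla^2h)^{-1}$ on $\operatorname{int}\Omega$ near $p$, and that (3.1) converges linearly to $p$ for some smooth $f$. Then $\Omega$ coincides near $p$ with a polyhedron defined by linearly independent inequalities.*

*Proof.* The map $\nabla h$ carries the field $X_u=Mu$ to the constant field $u$. So these fields commute on $\operatorname{int}\Omega$ near $p$, and by continuity on $\Omega$ near $p$.

For $u\in\ker M(p)$, the fields $X_u$ vanish at $p$. Their brackets vanish on an open cone with vertex $p$, so their Jacobians at $p$ commute. In the coordinates of Lemma 3.3, formula (3.4) shows that these Jacobians are block triangular. Their lower diagonal blocks run through all operators $\operatorname{Arw}(y)$ with $y\in V$. Hence $V$ is associative and $\mathcal K=\mathbb R^r_+$.

Thus $\Omega=\{g_1\ge0,\dots,g_r\ge0\}$ near $p$, with independent gradients. Let $F_i$ be the set of feasible points near $p$ at which only $g_i$ vanishes; we may take it connected. Fix $\bar x\in F_i$, and put $\nu=\nabla g_i(\bar x)$. By (3.9), the kernel of $M$ at each point of $F_i$ is spanned by $\nabla g_i$. In particular $X_\nu(\bar x)=0$.

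Along an integral curve of $X_u$ through $\bar x$, commutation gives $\frac{d}{dt}X_\nu=DX_u\,X_\nu$. So $X_\nu$ remains zero along the curve. These curves cover a neighborhood of $\bar x$ in $F_i$, because the range of $M(\bar x)$ is the tangent space of $F_i$. Therefore the normal direction of $F_i$ is locally constant, and $F_i$ lies in the hyperplane through $p$ with normal $\nabla g_i(p)$.

Near $p$, the boundary of $\Omega$ is contained in these $r$ independent hyperplanes. So $\Omega$ is locally a union of the closed regions that they bound. Its contingent cone at $p$ shows that exactly one region occurs. ∎

### 4.3 Sharpness of the hypotheses

**Example 4.3.** Assumption 3.1 cannot be omitted. Let

$$\Omega=\{x\in\mathbb R^2: h(x)\ge0\},\qquad h(x)=x_1^3-x_2^2,\qquad M(x)=\begin{pmatrix}4x_1&6x_2\\6x_2&9x_1^2\end{pmatrix}.$$

Then $\det M=36h$ and $M\nabla h=(12h,0)$. So $M$ is positive semidefinite on $\Omega$, and the flows of its columns preserve $\Omega$. For $f=x_1$, the flow is $\dot x=-(4x_1,6x_2)$, which converges linearly to the cusp at the origin. The set is not symmetric there.

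**Example 4.4.** Smoothness of $M$ cannot be weakened to Lipschitz continuity. Let $\Omega$ be any proper cone, and put $M(x)=xx^\top/\|x\|$, with $M(0)=0$. This field is Lipschitz and positive semidefinite, and its range is tangent to $\Omega$. If $f=\langle u,x\rangle$ with $u$ interior to the dual cone, the flow converges linearly to the vertex along each ray of $\Omega$.

## 5 Concluding remarks

At points where the feasible set contains a small open cone, a smooth feasible direction operator gives a linearly convergent flow precisely when it is locally the FDIPA operator of a nondegenerate symmetric cone constraint. The Jordan algebra, the nondegeneracy of the constraint and the system (1.1) are therefore consequences of the behavior one asks of the method. A linearly convergent extension of [6] to other feasible sets must leave this class, for example through a nonsmooth operator, unbounded steps or additional variables. We have not determined the least finite order of differentiability for which Theorem 3.7 remains true, nor classified the cusps that appear without Assumption 3.1.

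## References

[1] F. Alvarez, J. Bolte, and O. Brahic. Hessian Riemannian gradient flows in convex programming. *SIAM J. Control Optim.*, 43(2):477–501, 2004.

[2] M. Aroztegui, J. Herskovits, J.R. Roche, and E. Bazán. A feasible direction interior point algorithm for nonlinear semidefinite programming. *Struct. Multidiscip. Optim.*, 50(6):1019–1035, 2014.

[3] H. Barnum, C. Ududec, and J. van de Wetering. Self-duality and Jordan structure of quantum theory follow from homogeneity and pure transitivity. arXiv:2306.00362, 2023.

[4] J.F. Bonnans and A. Shapiro. *Perturbation analysis of optimization problems.* Springer, New York, 2000.

[5] H. Bursztyn, H. Lima, and E. Meinrenken. Splitting theorems for Poisson and related structures. *J. Reine Angew. Math.*, 754:281–312, 2019.

[6] A. Canelas, M. Carrasco, and J. López. A feasible direction algorithm for nonlinear second-order cone optimization problems. Preprint, Optimization Online, 2014.

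[7] F.H. Clarke, Yu.S. Ledyaev, R.J. Stern, and P.R. Wolenski. *Nonsmooth analysis and control theory.* Springer, New York, 1998.

[8] C. Cuchiero, M. Keller-Ressel, E. Mayerhofer, and J. Teichmann. Affine processes on symmetric cones. *J. Theoret. Probab.*, 29:359–422, 2016.

[9] J. Faraut and A. Korányi. *Analysis on symmetric cones.* Oxford University Press, New York, 1994.

[10] M.S. Gowda and J. Tao. On the bilinearity rank of a proper cone and Lyapunov-like transformations. *Math. Program.*, 147:155–170, 2014.

[11] V. Guillemin. Kaehler structures on toric varieties. *J. Differential Geom.*, 40(2):285–309, 1994.

[12] P. Hartman. *Ordinary differential equations.* SIAM, Philadelphia, second edition, 2002.

[13] R.A. Hauser and O. Güler. Self-scaled barrier functions on symmetric cones and their classification. *Found. Comput. Math.*, 2(2):121–143, 2002.

[14] J. Herskovits. Feasible direction interior-point technique for nonlinear optimization. *J. Optim. Theory Appl.*, 99(1):121–146, 1998.

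[15] P. Jordan, J. von Neumann, and E. Wigner. On an algebraic generalization of the quantum mechanical formalism. *Ann. of Math.*, 35(1):29–64, 1934.

[16] W. Kaup, Y. Matsushima, and T. Ochiai. On the automorphisms and equivalences of generalized Siegel domains. *Amer. J. Math.*, 92:475–498, 1970.

[17] G. Rudolf, N. Noyan, D. Papp, and F. Alizadeh. Bilinear optimality constraints for the cone of positive polynomials. *Math. Program.*, 129:5–31, 2011.

[18] I. Satake. *Algebraic structures of symmetric domains.* Iwanami Shoten and Princeton University Press, 1980.

[19] P. Spreij and E. Veerman. Affine diffusions with non-canonical state space. *Stoch. Anal. Appl.*, 30(4):605–641, 2012.

[20] E.M. Stein. *Singular integrals and differentiability properties of functions.* Princeton University Press, 1970.

[21] S. Sternberg. Local contractions and a theorem of Poincaré. *Amer. J. Math.*, 79:809–824, 1957.

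[22] A. Weinstein. The local structure of Poisson manifolds. *J. Differential Geom.*, 18(3):523–557, 1983.
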